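# Likelihood ratio inference without existence of the MLE in the β-model and in log-linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a finite sample form of Wilks' theorem that holds in every log-linear model with an integer design, for every parameter value and sample size, whether or not the maximum likelihood estimator (MLE) exists. The moment generating function of the likelihood ratio statistic is at most that of a chi-square variable with $16r+\frac52\log\Delta$ degrees of freedom, where $r$ is the dimension of the model and $\Delta$ is the largest determinant of its design. This is optimal up to a universal constant. For the β-model, the Rasch and Bradley–Terry models and the $p_1$ model, under arbitrary sampling patterns, the degrees of freedom are therefore of the same order as the number of parameters. We deduce confidence sets and risk bounds for the extended MLE that require no regularity conditions. For the β-model with boundedly many trials per pair, we also show that the statistic is asymptotic to the number of nodes as soon as most degree variances diverge.

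*AMS subject classifications.* 62F25, 62H17.

*Key words and phrases.* β-model, extended maximum likelihood estimator, log-linear models, Wilks' theorem, anti-concentration.

## 1. Introduction

Networks and large contingency tables are usually sparse, and the log-linear models fitted to them have many parameters. The observed sufficient statistic then often lies on the boundary of the model polytope, where the MLE does not exist. In the β-model, the exponential family of random graphs whose sufficient statistic is the degree sequence, one isolated node is enough for this to happen.

Rinaldo, Petrović and Fienberg (2013) characterized existence of the MLE in the β-model through the polytope of degree sequences, and showed how numerous the obstructions are. They took existence as a minimal requirement for inference on the full model. When it fails, they proposed to work with the extended MLE and adjusted degrees of freedom; see also Geyer (2009) and Fienberg and Rinaldo (2012). This leaves open what can be guaranteed about likelihood inference when the parameter is unrestricted and the data may fall on any face.

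Distributional results have mostly been obtained by keeping the data away from the boundary. This is so for the consistency theorem of Chatterjee, Diaconis and Sly (2011), the central limit theorem of Yan and Xu (2013) and the Wilks theorems of Yan et al. (2023). The general extensions of Wilks (1938) due to Portnoy (1988) and Spokoiny (2012) likewise need the log-likelihood to be nearly quadratic.

Two earlier results need no regularity. Agrawal (2020) bounded the moment generating function of the likelihood ratio statistic in the saturated multinomial model, uniformly in the sample size. Chardon, Pathak and Zhivotovskiy (2026) showed that in logistic regression with $m$ observations and $r\ge3$ parameters, the worst case order of the statistic is $r\log(em/r)$. For one graph on $n$ nodes this gives $n\log n$ instead of the order $n$ suggested by Wilks' theorem, and the bound grows further with repeated sampling.

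In this article we show that a Wilks inequality holds throughout the parameter space of every log-linear model with an integer design. We establish the following.

- The likelihood ratio statistic satisfies the exponential moment bound of a chi-square variable with $16r+\frac52\log\Delta$ degrees of freedom. Neither the parameter nor the sample size enters, and neither term can be removed.
- For the standard network models, and for hierarchical models with a bounded number of generators, the degrees of freedom are $O(r)$. In particular, the extended MLE of the edge probabilities attains the parametric rate with no assumption on sparsity, heterogeneity or missing pairs.
- The classical value $r$ is recovered in two settings. In every model it bounds the mean of the statistic on logarithmic average over sample sizes. In the β-model it is the first order value at a single sample size, even far below the threshold for existence of the MLE.

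Section 2 fixes the notation and Section 3 states the main theorem. Section 4 contains applications, and Section 5 treats the leading constant and compares our results with earlier ones. Section 6 discusses limitations. All proofs are in Section 7.

## 2. The β-model and other log-linear models

In the generalized β-model, each pair $i<j$ of nodes in $\{1,\dots,n\}$ is sampled $N_{i,j}\ge0$ times. The edge counts are independent, with
$$
x_{i,j}\sim\operatorname{Bin}(N_{i,j},p_{i,j}),\qquad \log\frac{p_{i,j}}{1-p_{i,j}}=\beta_i+\beta_j .
$$
The sufficient statistic is the degree sequence $d$, where $d_i$ is the total count on the pairs containing $i$.

We work in a more general setting. Let $Y_1,\dots,Y_m$ be independent, with $Y_k$ taking values in a finite set $\mathcal Y_k\subset\mathbb Z^n$ according to
$$
p_{k,\theta}(y)\propto c_k(y)\,e^{\theta^\top y},\qquad\theta\in\mathbb R^n, \tag{2.1}
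$$
where the $c_k(y)>0$ are fixed. This is a log-linear model under product-multinomial sampling, written one observation at a time. Cells with the same design vector may be merged without changing any likelihood ratio. In the β-model there is one $Y_k$ for each trial, with $\mathcal Y_k=\{0,e_i+e_j\}$.

Write $P_\theta$ for the law of $Y=(Y_1,\dots,Y_m)$, and $T=\sum_kY_k$ for the sufficient statistic. The true law is $P=P_\theta$, with factors $p_k$. The likelihood ratio statistic is
$$
G^2=2\log\frac{\sup_{\theta'}P_{\theta'}(Y)}{P(Y)}=2\Lambda(T),\qquad 
\Lambda(t)=\sup_{\eta\in\mathbb R^n}\big\{\eta^\top t-\log\mathbb E e^{\eta^\top T}\big\}.
$$
It is finite even if the supremum is not attained.

Let $\overline{\mathcal M}$ be the closure of $\{P_\theta\}$, which consists of product laws, and let $D$ denote Kullback–Leibler divergence. The next lemma collects classical facts [Barndorff-Nielsen (1978)].

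**Lemma 2.1.** *For each possible value $t$ of $T$ there is $\widehat P_t\in\overline{\mathcal M}$ under which $T$ has mean $t$ and*
$$
\Lambda(t)=D(\widehat P_t\|P)=\log\frac{\widehat P_t(T=t)}{P(T=t)}. \tag{2.2}
$$
*Moreover, $D(\widehat P_t\|Q)\le\log\{\widehat P_t(y)/Q(y)\}$ for every $Q\in\overline{\mathcal M}$ and every sample point $y$ with $T(y)=t$.*

Thus $\widehat P=\widehat P_T$ is the unique maximizer of the likelihood over $\overline{\mathcal M}$. It is the *extended MLE*.

### The determinant of a design

Let
$$
\mathcal A=\{y-y':\ y,y'\in\mathcal Y_k,\ 1\le k\le m\},
$$
and let $\mathbb L$ be the lattice generated by $\mathcal A$. Its rank $r$ is the dimension of the model, and we assume $r\geq1$. Define $\Delta$ as the largest absolute determinant of $r$ vectors of $\mathcal A$, computed in a basis of $\mathbb L$. Replicating observations does not change $\Delta$.

Let $\rho$ be the largest Euclidean norm of a vector in $\mathcal A$. Since $\mathbb L\subset\mathbb Z^n$ has covolume at least $1$, Hadamard's inequality gives
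$$
\Delta\le\rho^{\,r}. \tag{2.3}
$$

We also allow Poisson sampling, with finitely many independent counts of means $c_\ell e^{\theta^\top a_\ell}$, where $a_\ell\in\mathbb Z^n$. In that case we take $\mathcal A=\{a_\ell\}$.

## 3. A Wilks inequality for all parameters and sample sizes

Recall that $\mathbb Ee^{\tau\chi^2_\nu/2}=(1-\tau)^{-\nu/2}$ for $0\le\tau<1$.

**Theorem 3.1.** *In any model of Section 2, for every $\theta$ and every $0\le\tau<1$,*
$$
\mathbb Ee^{\tau G^2/2}\le\Delta\,51^r\,(1-\tau)^{-3r/2}. \tag{3.1}
$$
*Consequently, with $\nu=16r+\frac52\log\Delta$,*
$$
\mathbb Ee^{\tau G^2/2}\le(1-\tau)^{-\nu/2}. \tag{3.2}
$$
*In particular, $\mathbb EG^2\le\nu$, and for every $x>0$,*
$$
\mathbb P\big(G^2>\nu+2\sqrt{\nu x}+2x\big)\le e^{-x}. \tag{3.3}
$$

The proof does not expand the likelihood or identify the faces of the model polytope. It starts from the following consequence of (2.2):
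$$
\mathbb Ee^{\tau G^2/2}=\sum_t\widehat P_t(T=t)\,e^{-(1-\tau)\Lambda(t)}. \tag{3.4}
$$
We associate with $P$ a number $Z$, a weighted count of the linearly independent subsets of the design. Up to factors exponential in $r$, we show that at most $\Delta Z^{1/2}$ lattice points contribute effectively to (3.4), and that each fitted probability is at most $Z^{-1/2}$. All dependence on the parameter and the sample size is carried by $Z$, which cancels.

### 3.1. Optimality

**Proposition 3.2.** *For all integers $r\ge2$ and $b\ge3$ there are a model of dimension $r$ with $\Delta\le b^3$ and a parameter value at which*
$$
G^2=2(r-2)\log2+2\log b\quad\text{almost surely}.
$$
*For even $r$ there is also a model with $\rho\le b^2$ in which $G^2=r\log b$ almost surely at some parameter value.*

Also, $r$ fair coins with separate parameters have $\Delta=1$ and $G^2=2r\log2$. Hence, among models of dimension $r\ge2$ with $\Delta\le\Delta_0$, the largest possible value of $\mathbb EG^2$ is of exact order $r+\log\Delta_0$. The bound of order $r\log(2\rho)$ given by (2.3) is also sharp.

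## 4. Inference under a nonexistent MLE

By (2.2) and (3.3), the set
$$
\big\{\theta:\ 2D(\widehat P\|P_\theta)\le\nu+2\sqrt{\nu x}+2x\big\}
$$
has coverage at least $1-e^{-x}$ in any model (2.1). It is defined in the same way whichever face contains $T$. The same critical value is valid for any composite null hypothesis within the model, because the likelihood ratio statistic of a true hypothesis is at most $G^2$.

### 4.1. Some examples

In each row of the following table, the number of times that a pair, hyperedge or stratum is sampled is arbitrary and may be zero.

| Model | Design | Upper bound on $\nu$ |
|---|---|---|
| β-model, binomial or Poisson | $\rho^2=2$ | $17r$ |
| Bradley–Terry and Rasch | $\Delta=1$ | $16r$ |
| $p_1$ model | $\rho^2\le6$ | $19r$ |
| $k$-uniform hypergraph β-model | $\rho^2=k$ | $(16+\frac54\log k)\,r$ |
| Hierarchical model with $g$ generators | $\rho^2\le2g$ | $(16+\frac54\log (2g))\,r$ |

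In the second row the design vectors have the form $e_i-e_j$, and those of any spanning forest generate the others over $\mathbb Z$. In the $p_1$ model of Holland and Leinhardt (1981), with reciprocation zero, constant or additive in the two nodes, a dyad involves at most six parameters once the intercepts are absorbed. In a hierarchical model each cell contributes to $g$ marginal counts. For example, the model of no three-factor interaction has $\nu\le19r$ for tables of every shape and total count.

### 4.2. The edge probabilities

For $p,q\in[0,1]$, let $D(q\|p)$ be the divergence between the two Bernoulli laws, and put
$$
\mathsf h^2(q,p)=(\sqrt q-\sqrt p)^2+(\sqrt{1-q}-\sqrt{1-p})^2\le D(q\|p).
$$

**Corollary 4.1.** *In the β-model, for all $\beta\in\mathbb R^n$ and all $N_{i,j}\ge0$, the extended MLE satisfies*
$$
\sum_{i<j}N_{i,j}\,D(\widehat p_{i,j}\|p_{i,j})\le17n+\tfrac32x
$$
*with probability at least $1-e^{-x}$.*

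The sum includes the co-facial set, that is, the pairs with $\widehat p_{i,j}\in\{0,1\}$. Their probabilities are called nonestimable in Rinaldo, Petrović and Fienberg (2013). For these pairs $|\widehat p_{i,j}-p_{i,j}|\le D(\widehat p_{i,j}\|p_{i,j})$. Their expected counts are therefore fitted with total absolute error $O(n)$, however many such pairs there are.

Since Theorem 3.1 has no conditions to verify, it can be applied to exponentially many models at once. Consider the blockmodel
$$
\log\frac{p_{i,j}}{1-p_{i,j}}=\beta_i+\beta_j+B_{z_i,z_j},
$$
in which $\beta$, the symmetric matrix $B$ and the labels $z\in\{1,\dots,K\}^n$ are unknown, with $2\le K\le n$.

**Corollary 4.2.** *Suppose that $p$ follows this model, and let $\widetilde p$ maximize the likelihood over its closure. With probability at least $1-e^{-x}$,*
$$
\sum_{i<j}N_{i,j}\,\mathsf h^2(\widetilde p_{i,j},p_{i,j})\le C(n\log K+K^2+x),
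$$
*where $C$ is universal.*

When all $N_{i,j}=1$, the order $n\log K+K^2$ is already the minimax rate for the weaker squared error loss in the ordinary blockmodel [Gao, Lu and Zhou (2015)]. Maximum likelihood thus attains the optimal rate without penalization or constraints on the probabilities.

## 5. The Wilks constant: Finite sample bounds

The constant $16$ cannot be replaced by $1$, even in the β-model. If the sampled pairs form a spanning tree, each is sampled once and $\beta=0$, then $r=n-1$ and $G^2=2r\log2$. Nevertheless, such an excess cannot persist over many scales of the sample size.

**Theorem 5.1.** *Let $G_k^2$ be the likelihood ratio statistic based on $k$ independent replicates of the experiment (2.1). For every $\theta$ and every $K\ge2$,*
$$
\sum_{k=2}^K\frac{\mathbb EG^2_k}{k}\le r\log K+5r+2\log\Delta .
$$

In the β-model no averaging is needed. Let
$$
v_i=\operatorname{Var}(d_i)=\sum_{j\ne i}N_{i,j}\,p_{i,j}(1-p_{i,j}).
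$$

**Theorem 5.2.** *Assume that $0\le N_{i,j}\le N$ for all pairs. There is a constant $C_N$, depending only on $N$, such that for all $n\ge2$ and all $\beta\in\mathbb R^n$,*
$$
\mathbb E\left|\frac{G^2}{n}-1\right|\le C_N\left(\frac1n\sum_{i=1}^n\frac{\log^2(2+v_i)}{1+v_i}\right)^{1/2}.
$$

Hence $G^2/n\to1$ whenever the variances $v_i$ diverge, however slowly, outside a set of $o(n)$ nodes. The exceptional nodes may have arbitrary parameters. This covers Erdős–Rényi graphs whose mean degree diverges but stays below $\frac12\log n$, for which the MLE exists with probability tending to zero.

### Comparison with previous work

Yan et al. (2023) prove that $(G^2-n)/\sqrt{2n}$ is asymptotically normal for a single graph. This conclusion is finer than that of Theorem 5.2, but their condition requires, in the homogeneous case, an edge density above $n^{-1/6}$. Theorem 5.2 is informative at every density of larger order than $n^{-1}$ in the sparse homogeneous case, and Theorem 3.1 applies at all densities.

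Agrawal (2020) proves (3.2) with $\nu=2r$ for the saturated multinomial. His constant is better than ours. His proof reduces the multinomial to binomials by successive conditioning, which uses the closed form of the MLE in that model.

Chardon, Pathak and Zhivotovskiy (2026) allow real covariates in logistic regression and prove
$$
G^2/2\le r\log(em/r)+x
$$
with probability at least $1-e^{-x}$. They remove the logarithm for all parameter values when $r=1$ and when the design is Gaussian. Their general bound controls the moment (3.4) at $\tau=1$, which is unbounded in the sample size even for one binomial. Theorem 3.1 replaces $r\log(em/r)$ by $O(r+\log\Delta)$ for every integer design, and it also covers multinomial and Poisson sampling. Because of the constants, their bound remains numerically smaller until there are about a thousand trials per parameter.

## 6. Discussion and extensions

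The number of faces of the model polytope measures the ways in which the MLE can fail to exist. Theorem 3.1 shows that this complexity need not affect the order of the likelihood ratio statistic, which is controlled by the dimension and one determinant.

Our results have three limitations. First, the constants in Theorem 3.1 are not optimized, so the resulting critical values are conservative. Second, the theorem concerns the joint fit. For a composite hypothesis, $r$ cannot in general be replaced by the number of constraints. In the Rasch model with two items, the MLE of the item difference is inconsistent [Andersen (1973)], and the statistic for this one parameter can grow linearly in the number of subjects. Third, for hierarchical models with many generators we obtain only $\nu=O(r\log(2g))$. We do not know whether the logarithm is necessary within that class.

## 7. Proofs

We repeatedly use the variational inequality
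$$
\mathbb E_Qf\le D(Q\|P)+\log\mathbb E_Pe^f. \tag{7.1}
$$
Shannon entropy is denoted by $\operatorname{Ent}$. Integrals over a torus are taken with respect to the uniform probability measure.

**Proof of Lemma 2.1.** Put $L(\eta)=\eta^\top t-\log\mathbb Ee^{\eta^\top T}$, which is at most $-\log P(T=t)$. Let $\eta_j$ maximize $L(\eta)-|\eta|^2/(2j)$. The maximum tends to $\Lambda(t)$, so $L(\eta_j)\to\Lambda(t)$ and $|\eta_j|^2/j\to0$.

Under $Q_j=P_{\theta+\eta_j}$ the mean of $T$ is $t-\eta_j/j$. Therefore $D(Q_j\|P)=L(\eta_j)-|\eta_j|^2/j$. Also, $Q_j(y)=e^{L(\eta_j)}P(y)$ whenever $T(y)=t$. Any limit point $\widehat P_t$ of the sequence $Q_j$ thus has mean $t$ and satisfies (2.2).

If $Q=P_{\theta'}$, then $\log(P/Q)$ is affine in $T$, and so
$$
D(\widehat P_t\|Q)=\Lambda(t)+\log\frac{P(y)}{Q(y)}=\log\frac{\widehat P_t(y)}{Q(y)}.
$$
Lower semicontinuity gives the stated inequality on $\overline{\mathcal M}$. ∎

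### 7.1. Four lemmas

Consider the model (2.1). After translating each $\mathcal Y_k$ and choosing a basis of $\mathbb L$, we may assume that $\mathcal Y_k\subset\mathbb L=\mathbb Z^r$.

Let $\ell$ range over the pairs $(k,\{y,y'\})$, where $y,y'$ are distinct points of $\mathcal Y_k$. Put
$$
a_\ell=y-y',\qquad w_\ell=p_k(y)p_k(y'),
$$
with an arbitrary choice of sign for $a_\ell$. Then $\operatorname{Cov}(T)=\sum_\ell w_\ell a_\ell a_\ell^\top$. Call a set $I$ of indices *independent* if the vectors $a_\ell$, $\ell\in I$, are linearly independent. The empty set is included. Define
$$
Z(w)=\sum_{I\text{ independent}}\ \prod_{\ell\in I}w_\ell,\qquad
J(w)=\int\exp\Big\{-\sum_\ell w_\ell(1-\cos a_\ell^\top\xi)\Big\}\,d\xi ,
$$
where $\xi\in(\mathbb R/2\pi\mathbb Z)^r$. Since independent sets have at most $r$ elements, $Z(cw)\ge c^rZ(w)$ for $0<c\le1$.

Finally, let
$$
\mathsf g(u)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-u(1-\cos\phi)}\,d\phi .
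$$
The inequality $1-\cos\phi\ge2\phi^2/\pi^2$ gives $\mathsf g(u)\le\sqrt{\pi/(8u)}$.

The first lemma is a weighted inequality of Halász type. Combining Fourier inversion with Hölder's inequality over independent sets goes back to Halász (1977); see also Ferber, Jain and Zhao (2022). We choose the Hölder exponents by an entropy comparison of the kind used for counting matroid bases by Anari, Oveis Gharan and Vinzant (2018).

**Lemma 7.1.** *Let $c_0=8/(\pi e)$. For all positive weights $w$,*
$$
J(w)\le Z(c_0w)^{-1/2}.
$$

*Proof.* Draw an independent set $I$ with probability proportional to $\prod_{\ell\in I}c_0w_\ell$, and let $x_\ell=\mathbb P(\ell\in I)>0$. Then
$$
\sum_\ell w_\ell(1-\cos a_\ell^\top\xi)=\mathbb E_I\sum_{\ell\in I}\frac{w_\ell}{x_\ell}(1-\cos a_\ell^\top\xi).
$$
For independent $I$, the map $\xi\mapsto(a_\ell^\top\xi)_{\ell\in I}$ is a surjective homomorphism of tori. It therefore carries the uniform measure to the uniform measure. By Hölder's inequality,
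$$
\log J(w)\le\mathbb E_I\sum_{\ell\in I}\log\mathsf g(w_\ell/x_\ell)\le-\frac12\sum_\ell x_\ell\log\frac{e\,c_0w_\ell}{x_\ell}.
$$
On the other hand, subadditivity of entropy gives $\operatorname{Ent}(I)\le\sum_\ell x_\ell\log(e/x_\ell)$. Hence
$$
\log Z(c_0w)=\operatorname{Ent}(I)+\sum_\ell x_\ell\log(c_0w_\ell)\le\sum_\ell x_\ell\log\frac{e\,c_0w_\ell}{x_\ell}.\qquad∎
$$

The fitted law may be degenerate. The next lemma bounds its point probabilities in terms of the weights of the true law, at the cost of an arbitrarily small multiple of the divergence.

**Lemma 7.2.** *For every product law $Q=\bigotimes_kq_k$ on $\prod_k\mathcal Y_k$, every $t$ and every $0<\alpha\le1/3$,*
$$
Q(T=t)\le e^{\alpha D(Q\|P)}\,(2.2/\alpha)^{r/2}\,Z(w)^{-1/2}.
$$

*Proof.* Let $\varphi_k(\xi)$ be the characteristic function of $q_k$, and let
$$
F_k=\big|e^{i\xi^\top Y_k}-\varphi_k(\xi)\big|^2\in[0,4].
$$
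Then $\mathbb E_{q_k}F_k=1-|\varphi_k|^2$. Fourier inversion gives
$$
Q(T=t)\le\int\prod_k|\varphi_k|\,d\xi\le\int\exp\Big\{-\frac12\sum_k\mathbb E_{q_k}F_k\Big\}\,d\xi. \tag{7.2}
$$
By (7.1), the inequality $-\log u\ge1-u$ and the concavity of $u\mapsto 1-e^{-u/(2\alpha)}$,
$$
\frac{\mathbb E_{q_k}F_k}{2\alpha}+D(q_k\|p_k)\ge-\log\mathbb E_{p_k}e^{-F_k/(2\alpha)}\ge\frac{1-e^{-2/\alpha}}4\,\mathbb E_{p_k}F_k .
$$
The last expectation is at least the variance of $e^{i\xi^\top Y_k}$ under $p_k$. These variances sum to $2\sum_\ell w_\ell(1-\cos a_\ell^\top\xi)$. With $c=\alpha(1-e^{-2/\alpha})/2$, we obtain
$$
\frac12\sum_k\mathbb E_{q_k}F_k\ge c\sum_\ell w_\ell(1-\cos a_\ell^\top\xi)-\alpha D(Q\|P).
$$
Thus $Q(T=t)\le e^{\alpha D(Q\|P)}J(cw)$. Now apply Lemma 7.1, noting that $\alpha/2.2\le c_0c\le1$. ∎

To count lattice points we need a norm adapted both to the covariance and to the lattice.

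**Lemma 7.3.** *There is a Euclidean norm $\|\cdot\|$ on $\mathbb R^r$ such that $\|a_\ell\|\le1$ for all $\ell$, $\mathbb E\|T-\mathbb ET\|^2\le r$, and*
$$
\sum_{t\in\mathbb Z^r}\exp\Big\{-\frac{\|t-z\|^2}{2\sigma^2}\Big\}\le e^{r/2}\big(1+\sqrt{2\pi}\,\sigma\big)^r\,\Delta\,Z(w)^{1/2} \tag{7.3}
$$
*for all $z\in\mathbb R^r$ and $\sigma>0$.*

*Proof.* As in Kiefer and Wolfowitz (1960), choose $u_\ell\ge0$ with $\sum_\ell u_\ell=r$ to maximize the determinant of $U=\sum_\ell u_\ell a_\ell a_\ell^\top$. The first order condition gives
$$
a_\ell^\top U^{-1}a_\ell\le\frac1r\sum_{\ell'}u_{\ell'}\,a_{\ell'}^\top U^{-1}a_{\ell'}=1 .
$$
Set $M=\operatorname{Cov}(T)+U$ and $\|y\|^2=y^\top M^{-1}y$. The first two assertions follow from $M\succeq U$ and $M\succeq\operatorname{Cov}(T)$.

By the Cauchy–Binet formula,
$$
\det M\le\Delta^2\sum_{\substack{I\text{ independent}\\|I|=r}}\ \prod_{\ell\in I}(w_\ell+u_\ell)\le\Delta^2Z(w)Z(u)\le\Delta^2e^rZ(w). \tag{7.4}
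$$
Here we expanded the products, used that subsets of independent sets are independent, and bounded $Z(u)$ by $\prod_\ell(1+u_\ell)$.

Choose $r$ linearly independent vectors among the $a_\ell$, and let $V_i$ be the span of the first $i$ of them. There is a basis $b_1,\dots,b_r$ of $\mathbb Z^r$ such that $b_1,\dots,b_i$ is a basis of $\mathbb Z^r\cap V_i$ for every $i$. Let $\delta_i$ be the distance from $b_i$ to $V_{i-1}$ in the norm $\|\cdot\|$. The $i$th chosen vector has norm at most $1$ and a nonzero integer coefficient on $b_i$, so $\delta_i\le1$. Also, $\prod_i\delta_i=(\det M)^{-1/2}$.

Write $t=\sum_in_ib_i$. In the Gram–Schmidt frame of this basis, the $i$th coordinate of $t-z$ is $\delta_in_i$ plus a function of $z$ and $n_{i+1},\dots,n_r$. Sum successively over $n_1,\dots,n_r$. The sum of a nonnegative unimodal function over $\mathbb Z$ is at most its maximum plus its integral. Hence the $i$th summation contributes at most
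$$
1+\sqrt{2\pi}\,\sigma/\delta_i\le(1+\sqrt{2\pi}\,\sigma)/\delta_i .
$$
Together with (7.4), this proves (7.3). ∎

**Lemma 7.4.** *For $0<\gamma\le2/3$, summing over the possible values of $T$,*
$$
\sum_te^{-\gamma\Lambda(t)}\le(13/\gamma)^r\,\Delta\,Z(w)^{1/2}.
$$

*Proof.* Use the norm of Lemma 7.3, and put $\mu=\mathbb ET$ and $\lambda=4\gamma/5$. Fix $t$, write $\widehat P_t=\bigotimes_kq_k$, and define
$$
R=\bigotimes_k\big((1-\lambda)p_k+\lambda q_k\big).
$$
Under $R$ the mean of $T$ is $\mu_t=\mu+\lambda(t-\mu)$. By convexity of the divergence in each factor, $D(R\|P)\le\lambda\Lambda(t)$.

Let $F_k=\|Y_k-\mathbb E_PY_k\|^2$. Since $Y_k-\mathbb E_PY_k$ is a convex combination of vectors of $\mathcal A$, we have $0\le F_k\le1$. Moreover, $\sum_k\mathbb E_PF_k\le r$. Independence, (7.1) and the inequality $e^u\le1+(e-1)u$ on $[0,1]$ give
$$
\mathbb E_R\|T-\mu_t\|^2\le\mathbb E_R\sum_kF_k\le D(R\|P)+(e-1)r .
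$$
A second application of (7.1) yields
$$
\log\mathbb E_Pe^{-\|T-\mu_t\|^2/4}\ge-\tfrac14\mathbb E_R\|T-\mu_t\|^2-D(R\|P)\ge-\gamma\Lambda(t)-\tfrac14(e-1)r .
$$
Therefore
$$
\sum_te^{-\gamma\Lambda(t)}\le e^{(e-1)r/4}\;\mathbb E_P\sum_{t\in\mathbb Z^r}\exp\Big\{-\frac{\lambda^2}4\Big\|t-\mu-\frac{T-\mu}\lambda\Big\|^2\Big\}.
$$
Apply (7.3) with $\sigma=\sqrt2/\lambda$. The right side is at most
$$
\Big\{e^{(e+1)/4}\Big(1+\frac{5\sqrt\pi}{2\gamma}\Big)\Big\}^r\Delta\,Z(w)^{1/2}.
$$
Finally, $e^{(e+1)/4}(\frac23+\frac52\sqrt\pi)<13$. ∎

### 7.2. The main theorem and its consequences

**Proof of Theorem 3.1.** First consider the model (2.1). Put $\alpha=(1-\tau)/3$ and $\gamma=2(1-\tau)/3$. In (3.4), apply Lemma 7.2 with $Q=\widehat P_t$, for which $D(Q\|P)=\Lambda(t)$. Lemma 7.4 then gives
$$
\mathbb Ee^{\tau G^2/2}\le\Big(\frac{2.2}\alpha\Big)^{r/2}Z(w)^{-1/2}\sum_te^{-\gamma\Lambda(t)}
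\le\Delta\,\big(19.5\sqrt{6.6}\big)^r(1-\tau)^{-3r/2}.
$$
Since $19.5\sqrt{6.6}<51$, this proves (3.1).

Under Poisson sampling with true means $m_\ell$, replace the $\ell$th count by a $\operatorname{Bin}(K,m_\ell/K)$ variable. The resulting exponential family has the form (2.1), with the same $r$ and $\Delta$. Its cumulant generating function is at most the Poisson one, because $\log(1+u)\le u$. Its function $\Lambda$ is therefore at least the Poisson one. As $K\to\infty$ the probabilities of the counts converge, and Fatou's lemma gives (3.1).

For $\tau\le4/5$, Jensen's inequality and (3.1) at $4/5$ give
$$
\log\mathbb Ee^{\tau G^2/2}\le\frac{5\tau}4\Big\{\log\Delta+r\Big(\log51+\frac32\log5\Big)\Big\}\le\frac{\tau\nu}2\le\frac\nu2\log\frac1{1-\tau}.
$$
For $\tau>4/5$ we have $\log\frac1{1-\tau}>1$, so the logarithm of the right side of (3.1) is at most $(\log\Delta+5.5r)\log\frac1{1-\tau}$. This proves (3.2).

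Differentiating at $\tau=0$ gives $\mathbb EG^2\le\nu$. Also, (3.2) implies $\log\mathbb Ee^{u(G^2-\nu)}\le\nu u^2/(1-2u)$ for $0\le u<1/2$. Markov's inequality with $u=\sqrt x/(\sqrt\nu+2\sqrt x)$ gives (3.3). ∎

**Proof of Proposition 3.2.** Let $Y_1$ be uniform on the points $(j,\binom j2)$, $0\le j<b$, placed in the first two coordinates. Add one fair Bernoulli variable in each remaining coordinate, and take the exponential family that these laws generate. The differences generate $\mathbb Z^r$, and $\Delta\le2\cdot b\cdot b^2/2=b^3$.

Every value $t$ of $T$ is a vertex of the model polytope. As $\widehat P_t$ gives $T$ mean $t$, we have $\widehat P_t(T=t)=1$. By (2.2), $G^2=2\log(2^{r-2}b)$. For the second assertion, take $r/2$ independent copies of $Y_1$ in separate pairs of coordinates. ∎

**Proof of Corollary 4.1.** By (2.2), the sum equals $G^2/2$. Use (3.3), the inequality $2\sqrt{\nu x}\le\nu+x$ and $\nu\le17n$. ∎

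**Proof of Corollary 4.2.** Let $z^*$ be the true labeling. For each labeling $z$, consider the log-linear model with log-odds
$$
\beta_i+\beta_j+B_{z_i,z_j}+B'_{z^*_i,z^*_j}.
$$
It contains $P$ and has $r\le n+K(K+1)$ and $\rho=2$. Let $\widehat P^z$ be its extended MLE, and let $\Lambda_z=D(\widehat P^z\|P)$. By (3.3) and a union bound over the $K^n$ labelings,
$$
\max_z\Lambda_z\le C(n\log K+K^2+x)
$$
with probability at least $1-e^{-x}$.

The maximizer $\widetilde P$ lies in the closure of one of these models, say the one indexed by $z$, and $\widetilde P(Y)\ge P(Y)$. Lemma 2.1 gives
$$
D(\widehat P^z\|\widetilde P)\le\log\{\widehat P^z(Y)/\widetilde P(Y)\}\le\Lambda_z .
$$
The triangle inequality for $\mathsf h$ now bounds the sum in the corollary by $2D(\widehat P^z\|\widetilde P)+2D(\widehat P^z\|P)\le4\Lambda_z$. ∎

### 7.3. The Wilks constant

**Proof of Theorem 5.1.** Let $T_1,T_2,\dots$ be independent copies of $T$, and put $T^{(k)}=T_1+\dots+T_k$. Then $G_k^2=2k\Lambda(T^{(k)}/k)$.

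The conditional law of $T_1$ given $T^{(k)}$ has mean $T^{(k)}/k$. By (7.1), its divergence from the law of $T_1$ is at least $\Lambda(T^{(k)}/k)$. The expectation of this divergence is the mutual information between $T_1$ and $T^{(k)}$. Hence
$$
\frac{\mathbb EG_k^2}{2k}\le\operatorname{Ent}(T^{(k)})-\operatorname{Ent}(T^{(k-1)}),
$$
and the sum over $k$ telescopes.

For $Q=P$, the right side of (7.2) equals $J(w)$. Lemma 7.1 therefore gives
$$
\operatorname{Ent}(T)\ge\tfrac12\log Z(w)+\tfrac r2\log c_0 .
$$
For the upper bound, compare the law of $T^{(K)}$ with the probability mass function proportional to $\exp\{-\|t-K\mathbb ET\|^2/(2K)\}$. Nonnegativity of the divergence and Lemma 7.3 give
$$
\operatorname{Ent}(T^{(K)})\le r+r\log\big(1+\sqrt{2\pi K}\big)+\log\Delta+\tfrac12\log Z(w).
$$
Subtract, and use $2+2\log(1+\sqrt{2\pi})-\log c_0<5$. ∎

For Theorem 5.2 we need a version of Lemma 7.1 with the exact Gaussian constant. From now on $C$ depends only on $N$ and may change from line to line.

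**Lemma 7.5.** *Let the edge counts be independent $\operatorname{Bin}(N_{i,j},q_{i,j})$ variables under $Q$, with $N_{i,j}\le N$ and arbitrary $q_{i,j}\in[0,1]$. Put $s_i=\{1+\operatorname{Var}_Q(d_i)\}^{1/2}$. Then, for every $t$,*
$$
\log Q(d=t)\le-\sum_i\log(\sqrt{2\pi}\,s_i)+C\sum_i\frac1{s_i}.
$$

*Proof.* Let $W$ be the symmetric matrix with zero diagonal and entries $w_{i,j}=N_{i,j}q_{i,j}(1-q_{i,j})$. Its row sums are $s_i^2-1$. As in (7.2),
$$
Q(d=t)\le\int e^{-\mathcal E(\xi)}\,d\xi,\qquad\mathcal E(\xi)=\sum_{i<j}w_{i,j}\{1-\cos(\xi_i+\xi_j)\}.
$$
Put $b_i=s_i^2-1+1/s_i$, so that $\max(1,s_i^2/2)\le b_i\le s_i^2$. Define
$$
H_{i,j}=\frac{w_{i,j}}{\sqrt{b_ib_j}},\qquad \mathbf H=\begin{pmatrix}H&0\\0&-H\end{pmatrix}.
$$
Let $\zeta\in\mathbb R^{2n}$ have coordinates $\zeta_i=\sqrt{b_i}\cos\xi_i$ and $\zeta_{n+i}=\sqrt{b_i}\sin\xi_i$. Then
$$
\mathcal E(\xi)=\tfrac12\zeta^\top(I-\mathbf H)\zeta-\tfrac12\sum_is_i^{-1}.
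$$
The matrices $\operatorname{diag}(s_i^2-1)\pm W$ are positive semidefinite, so
$$
I\pm H\succeq\operatorname{diag}(s_i^{-3}). \tag{7.5}
$$

We decouple the coordinates by a Hubbard–Stratonovich transformation. Let $\mathbf H_+$ be the positive part of $\mathbf H$, and let $X$ be centered Gaussian with covariance $(I-\mathbf H_+)^{-1}-I$. The convolution formula for Gaussian densities gives
$$
e^{-\zeta^\top(I-\mathbf H)\zeta/2}\le e^{-\zeta^\top(I-\mathbf H_+)\zeta/2}=\det(I-|H|)^{-1/2}\,\mathbb E_Xe^{-|\zeta-X|^2/2},
$$
where $|H|=(H^2)^{1/2}$. For fixed $X$, the integral over $\xi$ factorizes. With $b=b_i$ and $u=(X_i^2+X_{n+i}^2)^{1/2}$, the $i$th factor is
$$
e^{-(u-\sqrt b)^2/2}\,\mathsf g(u\sqrt b).
$$

We claim that this factor is at most $(2\pi b)^{-1/2}e^{C/b}$. If $u<\sqrt b/2$, it is at most $e^{-b/8}$, which suffices. Otherwise use $\mathsf g(y)\le(2\pi y)^{-1/2}e^{C/y}$, which follows from the standard expansion of $\mathsf g(y)=e^{-y}I_0(y)$, together with
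$$
\frac12\log\frac{\sqrt b}u\le\frac{|u-\sqrt b|}{\sqrt b}\le\frac{(u-\sqrt b)^2}2+\frac1{2b}.
$$
This proves the claim. Since $\log(s_i^2/b_i)\le2/s_i^2$, it remains to show that $-\log\det(I-|H|)\le C\sum_is_i^{-1}$.

For $0\le y<1$ we have $-\log(1-y)\le2y-y^2\log(1-y^2)$. Combining this with (7.5) and the operator monotonicity of the logarithm,
$$
\begin{aligned}
-\log\det(I-|H|)&\le2\operatorname{tr}|H|-\operatorname{tr}\big[H^2\{\log(I-H)+\log(I+H)\}\big]\\
&\le2\operatorname{tr}|H|+6\sum_i(H^2)_{i,i}\log s_i .
\end{aligned}
$$
Now $H_{i,j}^2\le Nw_{i,j}s_i^{-2}s_j^{-2}$ and $\log s_i\le s_i$. Thus
$$
\sum_i(H^2)_{i,i}\log s_i\le N\sum_{i,j}w_{i,j}(s_i^{-3}+s_j^{-3})\le2N\sum_is_i^{-1}.
$$
Finally, order the nodes so that $s_1\le\dots\le s_n$. The $i$th row of the upper triangular part of $H$ has Euclidean norm at most $\sqrt N/s_i$. The triangle inequality for the nuclear norm gives $\operatorname{tr}|H|\le2\sqrt N\sum_is_i^{-1}$. ∎

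**Proof of Theorem 5.2.** Let $w_{i,j}=N_{i,j}p_{i,j}(1-p_{i,j})$ and $s_i=\sqrt{1+v_i}$. Let $\widehat w_{i,j}$ and $\widehat s_i$ be the same quantities under the extended MLE. Put
$$
S=\sum_i s_i^{-2}\log^2(1+s_i^2).
$$
Since $v_i\le Nn$, we have $C^{-1}\le S\le Cn$. It suffices to prove
$$
\mathbb EG^2\le n+C\sqrt{nS}\qquad\text{and}\qquad\mathbb E(n-G^2)_+\le C\sqrt{nS}. \tag{7.6}
$$

*The first inequality.* An integer valued variable of variance $v$ has entropy at most $\frac12\log\{2\pi e(v+\frac1{12})\}$, as one sees by adding an independent uniform variable. Hence
$$
\operatorname{Ent}(d)\le \frac n2+\sum_i\log(\sqrt{2\pi}\,s_i).
$$
Take expectations in (2.2) and apply Lemma 7.5 to the extended MLE. This gives
$$
\tfrac12\mathbb EG^2\le\frac n2+\mathbb E\sum_i\Big(\log\frac{s_i}{\widehat s_i}+\frac C{\widehat s_i}\Big).
$$
Treating the cases $\widehat s_i\ge s_i/2$ and $1\le\widehat s_i<s_i/2$ separately, the $i$th term is at most
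$$
C\,s_i^{-1}\log(1+s_i^2)\,\big(1+|s_i-\widehat s_i|\big).
$$
By the triangle inequality,
$$
\sum_i(s_i-\widehat s_i)^2\le2\sum_{i<j}\big(\sqrt{w_{i,j}}-\sqrt{\widehat w_{i,j}}\big)^2\le4\sum_{i<j}N_{i,j}\,\mathsf h^2(\widehat p_{i,j},p_{i,j})\le2G^2 .
$$
Theorem 3.1 gives $\mathbb EG^2\le17n$. The Cauchy–Schwarz inequality now proves the first part of (7.6).

*The second inequality.* Put
$$
z_i=\frac{d_i-\mathbb Ed_i}{s_i},\qquad\bar z_i=z_i\mathbf 1\{|z_i|\le s_i\},\qquad\Gamma_{i,j}=\frac{w_{i,j}}{s_is_j},
$$
with $\Gamma_{i,i}=0$. For $|u|\le2$, the cumulant generating function of $x_{i,j}-\mathbb Ex_{i,j}$ at $u$ is at most $w_{i,j}(u^2/2+C|u|^3)$. Taking $\eta_i=\bar z_i/s_i$ in the definition of $\Lambda$ therefore gives
$$
G^2\ge|\bar z|^2-\bar z^\top\Gamma\bar z-C\sum_i|z_i|^3/s_i. \tag{7.7}
$$
We have $\mathbb Ez_i^4\le(3v_i^2+v_i)/s_i^4\le3$. So the last sum has mean at most $C\sqrt{nS}$, and
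$$
\mathbb E\big(|z|^2-|\bar z|^2\big)=\mathbb E|z-\bar z|^2\le3\sum_is_i^{-2}\le CS .
$$

Next, $\Gamma$ has operator norm at most $1$, $\operatorname{Cov}(z)\preceq2I$, and
$$
\operatorname{tr}\Gamma^2\le N\sum_{i,j}w_{i,j}(s_i^{-4}+s_j^{-4})\le CS .
$$
It follows that $\mathbb E|\Gamma\bar z|^2\le CS$, and hence $\mathbb E|\bar z^\top\Gamma\bar z|\le C\sqrt{nS}$.

Finally, $|z|^2$ has mean $n-\sum_is_i^{-2}$. It is a quadratic form in independent centered Bernoulli variables, whose fourth cumulants are at most their variances. Therefore
$$
\operatorname{Var}|z|^2\le2\operatorname{tr}\{\operatorname{Cov}(z)^2\}+\sum_{i<j}w_{i,j}(s_i^{-2}+s_j^{-2})^2\le10n .
$$
Inserting these bounds in (7.7), and using $S+\sqrt n\le C\sqrt{nS}$, proves the second part of (7.6). ∎
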